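# How Much Enumeration Does Greedy Need for Budgeted Maximum Coverage?

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted maximum coverage one chooses sets of total cost at most $L$ so as to cover as much weight as possible. The greedy heuristic can be strengthened by trying every choice of up to $k$ sets before it starts, and every choice of up to $r$ sets to complete each of its intermediate solutions. We determine the approximation ratio of this scheme for all fixed $k$ and $r$. The main new case is $k=r=1$. There the ratio is $1-\frac1e$, while the previous analysis gave $0.6174$.

We also find the margin by which one guess succeeds. If the heaviest set of an optimal solution covers a fraction $\xi$ of the optimum, the ratio for $k=r=1$ is at least $1-\frac1e+\frac{\xi^3}{6e}$. We construct instances showing that both the exponent and the coefficient of the last term are best possible as $\xi\to0$. With no guess, no fixed $r$ gives a ratio above $\frac12$. The guarantees hold for all monotone submodular objectives, and the examples are coverage instances.

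## 1 Introduction

An instance of *budgeted maximum coverage* consists of weighted elements, a family $\mathcal S$ of $m$ sets with positive costs, and a budget $L$. A collection $G\subseteq\mathcal S$ is *feasible* if its cost $c(G)$ is at most $L$. The task is to find a feasible collection maximizing the covered weight $w(G)$. The *greedy heuristic* repeatedly adds, among the sets that still fit in the budget, one with the most newly covered weight per unit cost.

Khuller, Moss and Naor [KMN99] showed that greedy alone has no positive approximation ratio, but that starting it from every triple of sets gives $1-\frac1e$. No larger constant is achievable in polynomial time unless $P=NP$ [F98]. What can be improved is the amount of enumeration, and we ask how far it can be reduced.

Let $\mathcal A(k,r)$ be the algorithm that runs greedy from every feasible *seed* of at most $k$ sets, tries to add at most $r$ further sets to every intermediate solution, and returns the best feasible result. Let $\rho(k,r)$ be its worst-case ratio. Taking $r=1$ costs essentially nothing, since greedy already computes the gain of every set at every step. Each additional guess multiplies the running time by about $m$.

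Several members of this family have been studied, usually for a general monotone submodular function $w$. Sviridenko [S04] extended the bound $\rho(3,0)\ge1-\frac1e$ to that setting. Feldman, Nutov and Shoham [FNS20], and independently Kulik, Schwartz and Shachnai [KSS21], proved that two guesses suffice. The latter also observed that $\rho(1,0)\le\frac12$. Yaroslavtsev, Zhou and Avdiukhin [YZA20] introduced $\mathcal A(0,1)$ and proved a ratio of $\frac12$.

The result closest to ours is in [FNS20]. It treats $\mathcal A(1,1)$, under the name 1-Guess Greedy$^+$, and proves
$$\rho(1,1)\ \ge\ \frac{3-\ln4}{4-\ln4}\approx0.6174 .$$

Two recent papers concern neighboring algorithms. Baliga, Xie and Byju [BXB26] found the exact ratio, about $0.42944$, of taking the better of greedy and the best single set. The preprint [Pre26] develops faster greedy algorithms. One of them also starts from single sets and augments intermediate solutions, but it alters the greedy rule by truncating and modifying densities. Our results concern the unaltered rule, and we claim no record for running time.

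We prove that $\rho(1,1)=1-\frac1e$. This is the main step in establishing the following table.

| $\rho(k,r)$ | $r=0$ | $r\ge1$ |
|---|---|---|
| $k=0$ | $0$ | $1/2$ |
| $k=1$ | $1/2$ | $1-1/e$ |
| $k\ge2$ | $1-1/e$ | $1-1/e$ |

One guess only just suffices. Let $\xi$ be the weight of the heaviest set in an optimal solution, divided by the optimum. We show that $\mathcal A(1,1)$ achieves $1-\frac1e+\frac{\xi^3}{6e}$, and we construct instances with $\xi\to0$ that match this up to $O(\xi^4)$. The examples defeat all seeds at once, under any tie-breaking rule.

The analysis in [FNS20] stops when a set of the optimum first fails to fit. We count how many optimal sets fail at that moment. If they cannot account for all the weight that the algorithm misses, we show that the remaining budget still earns a definite amount. Bounding greedy's progress through several subcollections of the optimum is an idea from [FNS20, KSS21]. Augmenting by the costliest optimal set is from [YZA20].

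Section 2 analyzes greedy with augmentation and no guess. Section 3 derives the guarantees with guesses. Section 4 gives the matching examples and completes the table.

## 2 The Augmented Greedy Algorithm

In Sections 2 and 3, $w$ is any monotone submodular function on subcollections of $\mathcal S$ with $w(\emptyset)=0$. We write $w(T\mid G)=w(G\cup T)-w(G)$, and identify a set $S$ with $\{S\}$. The *density* of $S$ at $G$ is $w(S\mid G)/c(S)$. A set $S\notin G$ *fits* at $G$ if $c(G)+c(S)\le L$.

We begin with an example showing that augmentation cannot replace the guess.

**Proposition 1:** For every fixed $r$, $\rho(0,r)\le\frac12$, already on coverage instances.

**Proof:** Let $L=2M$. Take a set $P$ of weight and cost $M$, and $M$ singletons outside $P$, each of weight and cost $1$. Together they form a feasible collection of weight $2M$. Add a set $Q$ of cost $M+1$, consisting of the elements of the singletons and one new element of weight $2$.

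Greedy takes $Q$ first. A feasible collection containing $Q$ omits $P$, so it has weight $M+2$. A candidate without $Q$ extends the empty collection, so it has weight at most $M+r$. Let $M\to\infty$. □

In this example a single set carries half of the optimum. We show that augmentation by one set does much better when the optimal sets are light.

**Algorithm 1:**

```
G ← ∅; H ← ∅
While some set fits at G do
    among the sets that fit, let T maximize w(T | G)
                         and let S maximize w(S | G)/c(S)
    if w(G ∪ T) > w(H) then H ← G ∪ T
    G ← G ∪ S
Output H
```

Let $\emptyset=G_0\subset G_1\subset\dots\subset G_l$ be the successive values of $G$, and let $d_i$ be the density at $G_{i-1}$ of the $i$-th set added. Submodularity gives $d_1\ge d_2\ge\cdots$. The output weighs at least as much as every $G_i$ and every feasible $G_i\cup S$.

Fix a feasible collection $O$, and a number $x>0$ with $w(S)\le x$ for all $S\in O$. Put
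$$V=w(O),\qquad z=V-w(H),\qquad R_i=V-w(G_i).$$
Then $R_i\ge z$ for all $i$. We want an upper bound on $z$, so we assume $z>0$ in Lemmas 2–5.

Call $S\in O$ *blocked* at $G_i$ if $S\notin G_i$ and $S$ does not fit at $G_i$. Nothing is blocked at $G_0$. Something is blocked at $G_l$, because $z>0$ implies $O\not\subseteq G_l$. Let $p$ be the first index at which a set is blocked. Let $B$ be the collection of sets blocked at $G_p$, and put $n=|B|$ and $D=O\setminus B$.

For $i<p$, every set of $O$ either belongs to $G_i$ or fits at $G_i$. Hence
$$w(S\mid G_i)\le d_{i+1}\,c(S)\qquad(S\in O,\ i<p).\tag{1}$$
In particular $d_p>0$, since $R_{p-1}>0$. Rescaling costs or weights does not affect the algorithm, so we normalize them to have
$$c(B)=n,\qquad d_p=1 .$$
In these units define
$$C=L-n,\qquad \ell=L-c(G_p),\qquad \sigma=w(H)-w(G_p).$$
Then $c(D)\le C$ and $\sigma\ge0$. Also $0\le\ell<1$, because every set of $B$ costs more than $\ell$ and their average cost is $1$.

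**Lemma 2:** The following hold.

- (a) $R_i\le\min\{V,\ nx+Cd_{i+1},\ Ld_{i+1}\}$ for $i<p$.
- (b) $w(B\mid G_p)\le n\min\{1,x\}$.
- (c) $z\le L-1$.
- (d) $z\le V/2$.
- (e) $z<Ve^{-1+1/L}$.

**Proof:** Submodularity gives $R_i\le\sum_{S\in O}w(S\mid G_i)$. For (a), apply (1) to all terms, or apply it to the terms of $D$ and bound each term of $B$ by $x$. For (b), use $w(S\mid G_p)\le w(S\mid G_{p-1})\le\min\{c(S),x\}$.

The costliest set $S$ of $B$ costs at least $1$ and fits at $G_{p-1}$. By (1),
$$z\le V-w(G_{p-1}\cup S)\le c(O\setminus S)\le L-1,$$
which is (c).

The first $p$ densities are at least $1$. So $V-z\ge w(G_p)\ge L-\ell>L-1\ge z$, which is (d).

Part (e) is the estimate of [KMN99]. By (a), each of the first $p$ steps multiplies $R_i$ by at most $1-c(S)/L$, where $S$ is the set added. Thus $z\le R_p\le Ve^{-(L-\ell)/L}$. □

The next lemma accounts for the first $p$ steps more carefully. Put
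$$x'=\min\{x,V/n\},\qquad \lambda_n=\ln\left(1+\tfrac1n\right).$$

**Lemma 3:** For every $a$ with $0<a\le\frac n{n+1}$,
$$a(V+x')\ \ge\ z+L(1+\ln a)+n\lambda_n-(\ell-\sigma).$$

**Proof:** Let $\mu_0=0$ and $\mu_i=1/d_i$ for $1\le i\le p$, so that $\mu_0\le\dots\le\mu_p=1$. Define a step function on $(0,1]$ by $R(\mu)=R_i$ for $\mu_i<\mu\le\mu_{i+1}$. The $i$-th set added costs $(R_{i-1}-R_i)\mu_i$. Summation by parts therefore gives
$$\int_0^1R(\mu)\,d\mu=R_p+\sum_{i=1}^p(R_{i-1}-R_i)\mu_i=(z+\sigma)+(L-\ell).\tag{2}$$

On $(\mu_i,\mu_{i+1}]$ we have $d_{i+1}\le1/\mu$. By Lemma 2(a), $R(\mu)$ is at most each of
$$V,\qquad nx'+C/\mu,\qquad L/\mu .$$
(When $x'=V/n$, the second bound follows from the first.) Let $b=a(1+\frac1n)\le1$, and use these three bounds on $(0,a]$, $(a,b]$ and $(b,1]$ respectively:
$$\begin{aligned}
\int_0^1R(\mu)\,d\mu&\le aV+(ax'+C\lambda_n)+L(-\ln a-\lambda_n)\\
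&=a(V+x')-L\ln a-n\lambda_n .
\end{aligned}$$
Comparing with (2) proves the lemma. □

We now show that the budget left after step $p$ is put to use.

**Lemma 4:** If $0<y\le z-w(B\mid G_p)$, then $y\le C$ and
$$\ell-\sigma\le1-\frac y{2C}.$$

**Proof:** For every $i\ge p$,
$$\sum_{S\in D}w(S\mid G_i)\ \ge\ R_i-w(B\mid G_i)\ \ge\ y.\tag{3}$$
By (1) and submodularity the left side is at most $c(D)\le C$. So $t=y/C$ lies in $(0,1]$.

Let $i\ge p$ be the first index such that $i=l$ or $d_{i+1}<t$. The sets of $G_i\setminus G_p$ were added at density at least $t$, and together they gained at most $\sigma$. Their total cost is therefore at most $\sigma/t$.

By (3), some $S\in D\setminus G_i$ has density at least $t$ at $G_i$. By the choice of $i$ it does not fit there, so $c(S)>\ell-\sigma/t$. It does fit at $G_p$, since $S\notin B$. Hence
$$t\,c(S)\le w(S\mid G_i)\le w(S\mid G_p)\le\sigma .$$
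The two inequalities give $\sigma>t\ell/2$, and so $\ell-\sigma\le\ell(1-t/2)\le1-t/2$. □

Define $t=(z-n)/C$ if $z>n$, and $t=0$ otherwise. By Lemma 2(c), $0\le t<1$. In both cases
$$\ell-\sigma\le1-t/2,\tag{4}$$
by Lemmas 2(b) and 4 in the first case, and by $\ell<1$ in the second.

Let $\delta_n=(2n+1)\lambda_n-2$. The expansion $\lambda_n=2\sum_{j\ge0}\frac{(2n+1)^{-2j-1}}{2j+1}$ gives
$$\delta_n\ge\frac2{3(2n+1)^2},\qquad \delta_n=\frac1{6n^2}+O(n^{-3}).\tag{5}$$

**Lemma 5:** If $n\ge2$ or $t\ge\frac23$, then
$$\frac{V+x'}e-z\ \ge\ \frac n{n+1}\,\delta_n .$$

**Proof:** Put $g=L-z\ge1$ and $u=(1-t)/n>0$. We first check that $zu\le g$. If $z\le n$, then $zu\le1\le g$. If $z>n$, then $u=g/(nC)$, and $nC=n(g+z-n)\ge z$.

Take $a=(1+u)/e$ in Lemma 3. This is allowed, because $(1+u)(1+\frac1n)$ is at most $\frac94$ when $n\ge2$, and at most $\frac83<e$ when $n=1$ and $t\ge\frac23$. With (4) we obtain
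$$(1+u)\left(\frac{V+x'}e-z\right)\ \ge\ \big[(z+g)\ln(1+u)-uz\big]+\frac t2+n\lambda_n-1.\tag{6}$$

Consider the function
$$\varphi(v)=\int_0^1\ln(1+vs)\,ds=\left(1+\tfrac1v\right)\ln(1+v)-1 .$$
It is concave, with $\varphi(0)=0$ and $0\le\varphi(v)\le v/2$ for $v\ge0$. For fixed $g$ and $u$, the bracket in (6) decreases in $z$. Since $z\le g/u$, the bracket is at least
$$g\varphi(u)\ge\varphi(u)\ge(1-t)\varphi(1/n).$$
Moreover $t/2\ge t\varphi(1/n)$. The right side of (6) is thus at least $\varphi(1/n)+n\lambda_n-1=\delta_n$. Finally, $1+u\le\frac{n+1}n$. □

**Theorem 6:** Let $O$ be feasible, and let $x>0$ satisfy $w(S)\le x$ for all $S\in O$. Put $W=w(O)+x$ and $\xi=x/W$. The output $H$ of Algorithm 1 satisfies
$$w(O)-w(H)\ \le\ \left(1-\frac{\xi^3}6\right)\frac We .$$

**Proof:** Put $\eta=\xi^3/6$ and suppose that
$$z>(1-\eta)W/e.\tag{7}$$
Then $z>0$, so the lemmas apply. We have $V=(1-\xi)W$ and $0<\xi<1$.

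*Case 1: $n\ge2$ or $t\ge\frac23$.* By Lemma 2(e) and (7),
$$e^{1/L}>\frac{1-\eta}{1-\xi}\ge1+\xi+\xi^2\ge e^{\xi}.$$
So $L<1/\xi$, and Lemma 2(c) gives $z<(1-\xi)/\xi$. Using (7) again,
$$\frac We-z<\frac{\eta z}{1-\eta}<\frac{\xi^2}6\cdot\frac{1-\xi}{1-\eta}\le\frac{\xi^2}{6(1+\xi+\xi^2)}.\tag{8}$$

Lemma 5 implies $ez<V(1+\frac1n)$. With (7) this gives $n(1-\eta)<(n+1)(1-\xi)$, and hence $(n+1)(\xi-\eta)<1$. Therefore
$$\xi^2(n+1)^2<(1-\xi^2/6)^{-2}\le1+\xi^2/2 .$$
Now Lemma 5 and (5) yield
$$\frac We-z\ \ge\ \frac{2n}{3(n+1)(2n+1)^2}\ \ge\ \frac1{6\left((n+1)^2+\frac12\right)}\ \ge\ \frac{\xi^2}{6(1+\xi^2)},$$
contradicting (8).

*Case 2: $n=1$ and $t<\frac23$.* Here $C=L-1\ge z$ and $z-1<\frac23C$. Lemma 2(d) and (7) give $\frac{1-\eta}{1-\xi}<\frac e2<1.36$. The left side increases with $\xi$ and exceeds $1.365$ at $\xi=0.27$, so $\xi<0.27$. By (7),
$$W<2.73\,z,\qquad x=\xi W<\tfrac34z .$$

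Put $y=\max\{z-1,\ z/4\}$. By Lemma 2(b), this $y$ is admissible in Lemma 4. Combining Lemma 4 with Lemma 3 for $a=\frac12$,
$$\frac W2\ \ge\ z+(1-\ln2)\,C+\frac y{2C}.$$
Since $1-\ln2>0.306$, it follows that
$$y<2C\,(0.365\,z-0.306\,C).\tag{9}$$

As $y>0$, (9) forces $C<1.2z$. Then $z-1<0.8z$, so $z<5$. The right side of (9) decreases in $C$ for $C\ge z$, so $y<0.118z^2$. But $z/4\ge z^2/8$ on $(0,2]$, and $z-1\ge z^2/8$ on $[2,5]$. Thus $y\ge0.125z^2$, a contradiction. □

## 3 Reaching $1-\frac1e$ with One Guess

We now add enumeration. The algorithm $\mathcal A(k,r)$ is as follows.

**Algorithm 2:**

```
H ← ∅
For every feasible collection Y with |Y| ≤ k do
    run the greedy heuristic starting from Y
    For every collection G of this run, the first and last included, do
        For every collection T with |T| ≤ r and c(G ∪ T) ≤ L do
            if w(G ∪ T) > w(H) then H ← G ∪ T
Output H
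```

For $k=r=1$ it uses $O(m^3)$ evaluations of $w$. The version in [FNS20] does not run greedy from the empty seed. The next proof does not use that run, so it covers their version too.

**Theorem 7:** Let $OPT$ be an optimal collection of positive weight, and let $\xi=\max_{S\in OPT}w(S)/w(OPT)$.

- (a) For $k\ge1$ and $r\ge1$, Algorithm 2 returns weight at least $\left(1-\frac1e+\frac{\xi^3}{6e}\right)w(OPT)$.
- (b) For $k\ge2$ and $r\ge1$, it returns weight at least $\left(1-\frac1e+\frac{\xi}{e}\right)w(OPT)$.

**Proof:** Consider a seed $Y\subseteq OPT$ that is not already optimal. The candidates built from $Y$ include the union of $Y$ with the output of Algorithm 1 for the function $w(\cdot\mid Y)$ and the budget $L-c(Y)$. In that instance, $O=OPT\setminus Y$ is feasible and has value $w(OPT)-w(Y)$.

Let $S_1$ be the heaviest set of $OPT$. For (a), take $Y=\{S_1\}$ and $x=w(S_1)$. Then $W=w(OPT)$ in Theorem 6, and the algorithm misses weight at most $(1-\xi^3/6)\,w(OPT)/e$.

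For (b), let $S_2\in OPT$ maximize $w(S_2\mid S_1)$. Take $Y=\{S_1,S_2\}$ and $x=w(S_2\mid S_1)$. Then $W=(1-\xi)\,w(OPT)$, and the missed weight is at most $W/e$. □

## 4 A Matching Lower Bound

We construct coverage instances on which every seed does badly. As in the example of [KSS21], cheap sets erode the optimal sets while staying just ahead of them in density. We give each part of the optimum its own supply of cheap sets, so that a guess in one part does not disturb the erosion of the others. We also split some parts into many small pieces, which makes them useless to guess.

Let $\varepsilon>0$ be small, and let $M$ be an integer that is large in terms of $\varepsilon$. For $\tau\in(0,1]$, put $h=(1+2\varepsilon)\tau/M$ and $q=1/(1-h)$. A *$\tau$-block* is an array of elements with layers $0,1,\dots,M$ and $M$ columns. Layer $0$ has weight $1$, and layer $i\ge1$ has weight $q^i-q^{i-1}=hq^i$. Each layer's weight is spread evenly over the columns. The block has total weight $q^M$, which tends to $e^\tau$ as $M\to\infty$ and then $\varepsilon\to0$.

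Each layer $i\ge1$ is a set of the instance, called a *row*, with cost $(1+\varepsilon)\tau/M$. Its initial density is $\kappa q^i$, where $\kappa=\frac{1+2\varepsilon}{1+\varepsilon}$. The remaining sets depend on the type of the block.

- An *ordinary* block has one *whole set*, of cost $1$, which covers the block.
- A *split* block has its $M$ *columns* as sets, each of cost $1/M$. It also has a *core set*, of cost $1-\varepsilon/3$, which covers layer $0$.

Fix $k,r\ge0$, an integer $n>\max\{1,r\}$, and $\tau,\tau'\in(0,1]$ with
$$n\tau+r\tau'=n-1.\tag{10}$$
The instance has $n+k$ ordinary $\tau$-blocks and $r$ split $\tau'$-blocks, all disjoint. Its budget is $L=n+k+r$. The whole sets and the columns together cost $L$ and cover everything, so they form an optimal solution.

**Lemma 8:** For sufficiently small $\varepsilon$ and then sufficiently large $M$, every candidate of $\mathcal A(k,r)$ leaves weight at least $n\left(1-\frac{k+r}M\right)$ uncovered, however ties are broken.

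**Proof:** For $\varepsilon<1$ we have $\kappa>\frac1{1-\varepsilon/3}>1$. So we may choose $M$ with
$$\left(1-\tfrac kM\right)\kappa>\frac1{1-\varepsilon/3},\qquad \frac{1-k/M}{1-\varepsilon/3}>1.\tag{11}$$

Fix a seed $Y$. Call a row *pending* if it has not been chosen and is not contained in a whole set of $Y$. By (10) and $\tau\le1$, the seed, the pending rows and the core sets together cost at most
$$(1+\varepsilon)(n-1+k)+r+2k/M<L .$$
We claim that greedy first takes all pending rows, and then all remaining core sets. We have just seen that they fit, so it remains to compare densities.

Suppose that greedy has so far taken only pending rows, and that some row is still pending. Among the chosen sets, only columns of $Y$ can overlap a pending row. Hence a pending row in layer $i$ has density at least $(1-k/M)\kappa q^i$. By (11), this exceeds both $q^i$ and the density of every core set.

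In a block whose highest pending row is in layer $i$, a whole set or column has density at most $q^i$. In a block with no pending row, it has density at most $1$. Rows that are not pending have density $0$. So the next set taken is a pending row.

Once no row is pending, each unchosen core set has density above $1$ by (11), and all other sets have density at most $1$. This proves the claim.

Call the whole sets and core sets *large*, and consider a candidate $G\cup T$. We show that it has at most $k+r$ large sets. If a row is still pending at $G$, all its large sets belong to $Y\cup T$, and the bound is immediate. Otherwise $G$ contains all rows of the split blocks and of at least $n$ ordinary blocks. These cost at least $(1+\varepsilon)(n-1)$. With $k+r+1$ large sets, the total cost would be at least
$$(1+\varepsilon)(n-1)+k+r+1-r\varepsilon/3=L+\varepsilon(n-1-r/3)>L .$$

Thus at least $n$ blocks have no large set in the candidate. In such a block, layer $0$ can be covered only by columns. Those columns must come from $Y\cup T$, because greedy takes every core set before any column. So at most a fraction $(k+r)/M$ of that layer is covered. □

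Letting $M\to\infty$ and then $\varepsilon\to0$, we obtain instances on which, in the limit,
$$\frac{w(H)}{w(OPT)}\le1-\frac n{(n+k)e^\tau+re^{\tau'}},\qquad \xi=\frac{e^\tau}{(n+k)e^\tau+re^{\tau'}}.\tag{12}$$

**Theorem 9:**

- (a) There is a sequence of coverage instances with $\xi\to0$ on which $\mathcal A(1,1)$ has ratio $1-\frac1e+\frac{\xi^3}{6e}+O(\xi^4)$.
- (b) For all fixed $k,r\ge0$, there is a sequence of coverage instances with $\xi\to0$ on which $\mathcal A(k,r)$ has ratio at most $1-\frac1e+\frac{(k-1)\xi}e+O(\xi^2)$.

**Proof:** In both parts we let $n\to\infty$. For each $n$ we choose $\varepsilon$ and $M$ so that (12) holds to within $n^{-4}$.

For (a), take
$$\tau=\frac{n-1-\lambda_n}{n+1},\qquad \tau'=\tau+\lambda_n=1-\frac{2-n\lambda_n}{n+1}.$$
For $n\ge2$ these lie in $(0,1)$ and satisfy (10). The denominator in (12) equals $e^\tau(n+1)^2/n$. The limiting value of $\xi$ is therefore $n/(n+1)^2$, and the limiting ratio is at most
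$$1-e^{-\tau-2\lambda_n}=1-\exp\left(-1-\frac{\delta_n}{n+1}\right).$$
By (5), this is $1-\frac1e+\frac1{6en^3}+O(n^{-4})$. Since $\xi=\frac1n+O(n^{-2})$, the upper bound follows. Theorem 7(a) gives the reverse inequality.

For (b), take $\tau=\tau'=\frac{n-1}{n+r}$. In the limit $\xi=\frac1{n+k+r}$, and the ratio is at most
$$1-\big(1-(k+r)\xi\big)\exp\left(-1+\frac{(r+1)\xi}{1-k\xi}\right)=1-\frac1e+\frac{(k-1)\xi}e+O(\xi^2).\qquad\square$$

The margin is small even when the guessed set is heavy. Taking $n=2$ in the proof of (a) gives instances in which one optimal set covers about $\frac29$ of the optimum, yet $\mathcal A(1,1)$ has ratio below $0.6355$.

Part (b) shows that the term $\xi/e$ in Theorem 7(b) is best possible for $k=2$ as $\xi\to0$. It also shows that with one guess, no fixed $r$ yields a margin linear in $\xi$.

**Theorem 10:** For budgeted maximum coverage, and also for monotone submodular objectives,
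$$\rho(k,r)=\begin{cases}0&\text{if }k=r=0,\\[2pt] \frac12&\text{if }k=0\text{ and }r\ge1,\text{ or }k=1\text{ and }r=0,\\[2pt] 1-\frac1e&\text{otherwise.}\end{cases}$$

**Proof:** The first case is the example in Section 2 of [KMN99]. For $k=0$ and $r\ge1$, combine Proposition 1 with the guarantee of [YZA20], which is Lemma 2(d).

The case $k=1$, $r=0$ follows from earlier work. For the upper bound, [KSS21] uses two disjoint sets of weight and cost $M$, a third disjoint set of weight $2$ and cost $1$, and budget $2M$. For the guarantee, [FNS20, Lemma 5] implies that greedy obtains at least $(1-\frac1e)(w(O)-x)$ whenever $O$ is feasible and each of its sets weighs at most $x$. Guessing the heaviest optimal set thus gives ratio at least
$$\xi+\left(1-\tfrac1e\right)\max\{0,1-2\xi\}\ge\tfrac12 .$$

In the remaining cases the upper bound is Theorem 9(b). The guarantee is Theorem 7(a) when $r\ge1$, and the two-guess theorem of [FNS20, KSS21] when $r=0$. □

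## References

[BXB26] K. Baliga, A. Xie and A. Byju. *"Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$"*, arXiv:2611.13575, 2026

[F98] U. Feige. *"A Threshold of ln n for Approximating Set Cover"*, Journal of the ACM, vol. 45(4), pp. 634-652, 1998

[FNS20] M. Feldman, Z. Nutov and E. Shoham. *"Practical Budgeted Submodular Maximization"*, arXiv:2007.04937, 2020

[KMN99] S. Khuller, A. Moss and J. Naor. *"The Budgeted Maximum Coverage Problem"*, Information Processing Letters, vol. 70(1), pp. 39-45, 1999

[KSS21] A. Kulik, R. Schwartz and H. Shachnai. *"A Refined Analysis of Submodular Greedy"*, arXiv:2102.12879, 2021

[Pre26] *"Faster Greedy Algorithms and a Query Lower Bound for Knapsack-Constrained Monotone Submodular Maximization"*, preprint, arXiv:2612.21633, 2026

[S04] M. Sviridenko. *"A Note on Maximizing a Submodular Set Function Subject to a Knapsack Constraint"*, Operations Research Letters, vol. 32(1), pp. 41-43, 2004

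[YZA20] G. Yaroslavtsev, S. Zhou and D. Avdiukhin. *"'Bring Your Own Greedy'+Max: Near-Optimal 1/2-Approximations for Submodular Knapsack"*, Proc. of AISTATS, 2020; arXiv:1910.05646
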